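# A Short Proof of the Fréchet Gradient Formula for the Total Heat Exchange Factor Based on an Exact Increment Identity and a Corrected Adjoint Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Luo, Liu, Qiao and Liu identify the total heat exchange factor $w(t)$ of a reheating furnace by least squares. Their main theorem states that the cost is continuously Fréchet differentiable, with a gradient given by an adjoint state. This paper gives a short proof for the one-dimensional model with $C^1$ material laws, a Lipschitz initial temperature, a bounded furnace temperature, and factors $0\le w\le w^*$ measured in the $L^2$ norm. Firstly, the increment of the cost is written as an inner product with no remainder. Secondly, one linear energy estimate yields both differentiability and continuity of the gradient. For constant material parameters, the conclusion is exactly the published one. For temperature-dependent parameters, the gradient formula keeps its form, but the adjoint problem must be corrected. Finally, an explicit example shows that the printed adjoint problem can give a wrong gradient.

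**Keywords:** averaged adjoint; Fréchet gradient; inverse heat conduction problem; quasilinear heat equation; total heat exchange factor

**MSC:** 35K59; 35R30; 49K20

## 1. Introduction

In a reheating furnace, the radiative flux into a slab is scaled by the total heat exchange factor $w(t)$. This factor is recovered by minimizing a cost $J(w)$ that compares computed and measured center temperatures. A gradient method for this problem needs to know that $J'$ exists and how to evaluate it. Yang et al. [1, Theorem 1] state that $J\in C^1$ and that

$$J'(w)=-\sigma_1\left[u^4(t)-T^4(l/2,t)\right]p(l/2,t),$$

where $u$ is the furnace temperature, $T$ is the slab temperature and $p$ solves an adjoint problem.

Proofs of such formulas fall into two groups. The first separates a linear term and estimates what remains. For instance, Hasanov [2] treated linear parabolic problems by a duality identity and energy estimates, and the argument of [1] has this form. Bonifacius and Neitzel [3] treated quasilinear equations by maximal parabolic regularity. Casas and Mateos [4] treated Robin coefficients of semilinear equations in dimensions $d=2,3$ by the implicit function theorem in $L^s$, $s>d+1$.

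The second group represents the whole increment exactly. For instance, Sturm [5] introduced the averaged adjoint equation for shape derivatives, and Delfour and Sturm [6] developed it further. Chertovskih et al. [7] obtained a different exact increment formula for semilinear evolution equations.

The proof below belongs to the second group, and its two ideas are borrowed. The adjoint with divided differences is a variant of the averaged adjoint. Reading off a derivative from a continuous slope function is due to Carathéodory; see [8]. The contribution here is to combine them for the furnace model, where they remove the remainder estimate and the separate proof of continuity of the gradient.

The published statement cannot be proved verbatim for temperature-dependent materials, because it is false in that generality. Its adjoint problem omits the derivative of the diffusivity and a chain-rule factor at the surface. Under the assumptions of Section 2, we prove the theorem for the full nonlinear model with both restored. The resulting non-divergence form of the adjoint is classical; see the account of the work of Chavent and Lemonnier in [9].

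Section 2 fixes the model and the assumptions. Section 3 proves the theorem and, under extra assumptions, Lipschitz continuity of the gradient. Section 4 compares the two proofs and gives the counterexample. Section 5 concludes, and Appendix A treats the direct problem.

## 2. Problem Formulation

### 2.1. Mathematical Model of the Slab

Let $L=l/2$ be half the slab thickness, $I=(t_0,t_1)$ and $Q=(0,L)\times I$. We write $\theta$ for the transformed temperature $\tilde T$ of [1]. It satisfies $d\theta/dT=c(T)/c_0$, where $c$ is the specific heat and $c_0$ is a reference value. Put $R(\theta)=T(\theta)^4$, so that $R'(\theta)=4T^3c_0/c(T)$. With a constant $\sigma_1>0$, the direct problem is

$$
\begin{aligned}
&\theta_t=(k(\theta)\theta_y)_y\ \text{ in }Q,\qquad \theta(\cdot,t_0)=\theta_0,\\
&k(\theta)\theta_y\big|_{y=0}=0,\qquad k(\theta)\theta_y\big|_{y=L}=\sigma_1w\left[u^4-R(\theta(L))\right].
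\end{aligned}\tag{1}
$$

Throughout, $\theta(0)$ and $\theta(L)$ denote the traces at $y=0$ and $y=L$, which are functions of $t$.

The regularity of the data is left unspecified in [1]. We make two assumptions:

1. On an interval $[m,M]$, the functions $k$ and $R$ are $C^1$, with $k\ge k_*>0$ and $R'\ge0$.
2. The function $\theta_0$ is Lipschitz with values in $[m,M]$, and $u$ is measurable with $R(m)\le u^4\le R(M)$.

Thus $[m,M]$ is any range that covers the initial and furnace temperatures.

Let $V=H^1(0,L)$, $\mathcal V=L^2(I;V)$ and $X=\{z\in\mathcal V:z_t\in\mathcal V^*\}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(I)$, and $|\cdot|_2$ for the norm of $L^2(0,L)$. Since $V\subset C[0,L]$, both traces are bounded maps from $\mathcal V$ to $L^2(I)$.

A weak solution of (1) is a function $\theta\in X$ with values in $[m,M]$ and initial value $\theta_0$ such that

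$$
\langle\theta_t,\varphi\rangle+\int_0^Lk(\theta)\theta_y\varphi_y\,dy=\sigma_1w\left[u^4-R(\theta(L))\right]\varphi(L).\tag{2}
$$

Such identities are always understood for all $\varphi\in V$ and almost all $t$.

### 2.2. Inverse Heat Conduction Problem

Fix any $w^*>0$. The admissible set is $W=\{w\in L^2(I):0\le w\le w^*\}$, and it carries the $L^2$ norm used in [1]. Solvability of the direct problem is presupposed in [1]. Appendix A proves it in the following form.

**Proposition 1.** *Under Assumptions 1 and 2, problem (1) has a unique weak solution $\theta_w$ for each $w\in W$. The derivative $\partial_y\theta_w$ is bounded in $L^\infty(Q)$, uniformly in $w\in W$.*

For measured data $T_m\in L^2(I)$, set

$$
J(w)=\|\theta_w(0)-T_m\|^2,\qquad f_w=\sigma_1\left[u^4-R(\theta_w(L))\right].\tag{3}
$$

The functions $f_w$ are uniformly bounded. The statement $J\in C^1(W)$ means that there is a continuous map $J':W\to L^2(I)$ with

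$$
J(v)-J(w)=(J'(w),v-w)+o(\|v-w\|)\quad\text{as }v\to w\text{ in }W.\tag{4}
$$

This determines $J'(w)$, because $W$ is convex and $W-W$ spans a dense subspace of $L^2(I)$.

## 3. The Fréchet Gradient Based on an Exact Increment Identity

### 3.1. A Linear Problem and Its Adjoint

Consider measurable coefficients $a,b$ on $Q$ and $r$ on $I$ with

$$
k_*\le a\le N,\qquad |b|\le N,\qquad 0\le r\le N,\tag{5}
$$

and the time-dependent bilinear form

$$
B(\varphi,\psi)=\int_0^L(a\varphi_y+b\varphi)\psi_y\,dy+r\,\varphi(L)\psi(L).\tag{6}
$$

For $F\in\mathcal V^*$, the forward and backward problems are

$$
\langle z_t,\varphi\rangle+B(z,\varphi)=F(\varphi),\qquad z(\cdot,t_0)=0,\tag{7}
$$

$$
-\langle p_t,\varphi\rangle+B(\varphi,p)=F(\varphi),\qquad p(\cdot,t_1)=0.\tag{8}
$$

We use two textbook facts [10, Chapters 1 and 3]. First, $X\subset C(\bar I;L^2(0,L))$, and for $z,p\in X$,

$$\int_I\big(\langle z_t,p\rangle+\langle p_t,z\rangle\big)\,dt=\Big[\int_0^Lzp\,dy\Big]_{t_0}^{t_1}.$$

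Second, suppose that a bilinear form $B$ is measurable in $t$, is uniformly bounded on $V\times V$, and satisfies $B(\varphi,\varphi)+\mu|\varphi|_2^2\ge\alpha\|\varphi\|_V^2$ with constants $\alpha>0$ and $\mu$. Then (7) has a unique solution in $X$ (Lions' theorem).

**Lemma 1.** *Under (5), problems (7) and (8) are uniquely solvable in $X$, and the following hold.*

*(i) The $\mathcal V$-norm of either solution is at most $C\|F\|_{\mathcal V^*}$, where $C$ depends only on $k_*$, $N$ and $t_1-t_0$.*

*(ii) If coefficients $(a_n,b_n,r_n)$ satisfying (5) converge in measure to $(a,b,r)$, and $F_n\to F$ in $\mathcal V^*$, then the corresponding solutions converge in $\mathcal V$.*

**Proof.** Discard the nonnegative boundary term in (6). With $\mu=k_*/2+N^2/(2k_*)$, this gives

$$
B(\varphi,\varphi)\ge k_*|\varphi_y|_2^2-N|\varphi|_2|\varphi_y|_2\ge\tfrac{k_*}{2}\|\varphi\|_V^2-\mu|\varphi|_2^2,
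$$

so Lions' theorem applies. Put $\zeta=e^{-\mu(t-t_0)}z$, test (7) with $e^{-2\mu(t-t_0)}z$, and integrate over $I$:

$$
\tfrac12|\zeta(\cdot,t_1)|_2^2+\tfrac{k_*}{2}\|\zeta\|_{\mathcal V}^2\le\|F\|_{\mathcal V^*}\|\zeta\|_{\mathcal V}.
$$

This proves (i) for (7). Reversing time and transposing $B$ gives the same conclusions for (8).

For (ii), the difference $p_n-p$ solves (8) with the form $B_n$ and the right-hand side $F_n-F+(B-B_n)(\cdot,p)$. By (i) and the boundedness of the trace,

$$
\|p_n-p\|_{\mathcal V}\le C\Big(\|F_n-F\|_{\mathcal V^*}+\|(a_n-a)p_y\|_{L^2(Q)}+\|(b_n-b)p_y\|_{L^2(Q)}+\|(r_n-r)p(L)\|\Big).\tag{9}
$$

The right-hand side tends to zero by dominated convergence. For (7), the last three terms contain $z_y$, $z$ and $z(L)$ instead, and the conclusion is the same. □

### 3.2. Fréchet Gradient of the Cost Functional

For $g\in C^1[m,M]$, let $g[s,s']=\int_0^1g'(s'+\xi(s-s'))\,d\xi$. This divided difference is continuous, equals $g'(s)$ when $s=s'$, and satisfies $g(s)-g(s')=g[s,s']\,(s-s')$.

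Given $v,w\in W$, define

$$
\begin{aligned}
a&=k(\theta_v), & b&=k[\theta_v,\theta_w]\,\partial_y\theta_w,\\
r&=\sigma_1w\,R[\theta_v(L),\theta_w(L)],\qquad & \eta&=\theta_v(0)+\theta_w(0)-2T_m.
\end{aligned}\tag{10}
$$

By Assumption 1 and Proposition 1, condition (5) holds with one $N$ for all $v,w$. Let $p_{v,w}$ solve (8) with these coefficients and $F(\varphi)=-\eta\,\varphi(0)$. Put

$$G(v,w)=-f_v\,p_{v,w}(L)\in L^2(I).$$

**Lemma 2.** *Under Assumptions 1 and 2, for all $v,w\in W$,*

$$
J(v)-J(w)=\big(G(v,w),\,v-w\big).\tag{11}
$$

**Proof.** Let $z=\theta_v-\theta_w$ and $p=p_{v,w}$. By (10),

$$k(\theta_v)\partial_y\theta_v-k(\theta_w)\partial_y\theta_w=az_y+bz,\qquad vf_v-wf_w=(v-w)f_v-r\,z(L).$$

Subtracting the two copies of (2) therefore gives the exact equation

$$
\langle z_t,\varphi\rangle+B(z,\varphi)=(v-w)f_v\,\varphi(L),\qquad z(\cdot,t_0)=0.\tag{12}
$$

Take $\varphi=p$ in (12) and $\varphi=z$ in (8), subtract, and integrate over $I$. The terms $B(z,p)$ cancel. The time derivatives contribute zero, because $z(\cdot,t_0)=p(\cdot,t_1)=0$. Hence

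$$0=(f_v\,p(L),v-w)+(\eta,z(0)).$$

Factoring the difference of squares gives $J(v)-J(w)=(\eta,z(0))$, and (11) follows. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T_m\in L^2(I)$. Then $J\in C^1(W)$ and*

$$
J'(w)=-\sigma_1\left[u^4(t)-T^4(L,t)\right]p(L,t).\tag{13}
$$

*Here $\theta=\theta_w$, $T^4=R(\theta)$, and $p$ is the unique weak solution of*

$$
\begin{aligned}
&p_t+(k(\theta)p_y)_y-k'(\theta)\theta_y\,p_y=0\ \text{ in }Q,\qquad p(\cdot,t_1)=0,\\
&k(\theta)p_y\big|_{y=0}=2\big(\theta(0)-T_m\big),\qquad k(\theta)p_y\big|_{y=L}=-\sigma_1w\,R'(\theta(L))\,p(L).
\end{aligned}\tag{14}
$$

**Proof.** The weak form of (14) is the problem defining $p_{w,w}$, so the right-hand side of (13) is $G(w,w)$. By (11),

$$\big|J(v)-J(w)-(G(w,w),v-w)\big|\le\|G(v,w)-G(w,w)\|\,\|v-w\|.$$

Thus both (4) and the continuity of $J'$ follow once $G:W\times W\to L^2(I)$ is shown to be continuous.

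Lemma 1(i), applied to (12), gives

$$
\|\theta_v-\theta_w\|_{\mathcal V}\le C\|v-w\|.\tag{15}
$$

Let $(v_n,w_n)\to(v,w)$. By (15), the states, their $y$-derivatives and their traces converge in $L^2$. Hence $\eta_n$ converges in $L^2(I)$, and $a_n,b_n,r_n,f_{v_n}$ converge in measure, to the quantities belonging to $(v,w)$. Lemma 1(ii) gives $p_{v_n,w_n}(L)\to p_{v,w}(L)$ in $L^2(I)$. Since the $f_{v_n}$ are uniformly bounded, dominated convergence gives $G(v_n,w_n)\to G(v,w)$. □

This completes the proof of the main theorem.

### 3.3. Lipschitz Continuity

Lipschitz continuity of the gradient is a separate statement in [1, Lemma 3]. Here it follows from (9) once the adjoint state and its $y$-derivative are bounded.

For that bound and for Section 4.2, we recall three classical facts ([11, Chapter IV, Theorem 5.3] and [12, Chapter 3]). Let $a,b,r$ be smooth up to the boundary and satisfy (5).

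* **(F1)** If $\eta$ is smooth on $\bar I$ and vanishes near $t_1$, then the solution of (8) with $F(\varphi)=-\eta\varphi(0)$ is smooth on $\bar Q$.
* **(F2)** Let $d$ be smooth on $\bar Q$, with $-d_t-(ad_y)_y+bd_y\ge0$ and $d(\cdot,t_1)\ge0$. Suppose that $-ad_y\ge0$ at $y=0$ and $ad_y+rd\ge0$ at $y=L$. Then $d\ge0$. If $d\not\equiv0$, the strong maximum principle and Hopf's lemma give $d(L,t)>0$ for $t\in I$ near $t_0$.
* **(F3)** A smooth solution of $\psi_t+(a\psi_y)_y=0$ attains its maximum and minimum on $\{y=0\}\cup\{y=L\}\cup\{t=t_1\}$.

In (14) we have $b=a_y$. For smooth coefficients, the equation then reads $p_t+ap_{yy}=0$, and (F3) applies to $\psi=p_y$.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $k'$ and $R'$ are Lipschitz and that $T_m$ is bounded. Then $\|J'(v)-J'(w)\|\le C\|v-w\|$ for all $v,w\in W$.*

**Proof.** First take smooth data as in (F1), with $b=a_y$. Applying (F2) to $\bar p\pm p$, where

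$$\bar p=\frac{\|\eta\|_\infty}{k_*L}\Big(\frac{(L-y)^2}{2}+N(t_1-t)\Big),$$

gives $|p|\le\bar p$. Then (F3) and the boundary conditions give $k_*|p_y|\le\max\{\|\eta\|_\infty,N\|\bar p\|_\infty\}$.

For the data of (14), extend $a,r,\eta$ by even reflection and mollify them, keeping $b=a_y$. Also cut off $\eta$ on shrinking neighborhoods of $t_1$. These operations preserve the bounds on the data. By Lemma 1(ii), $p_{w,w}$ and $\partial_yp_{w,w}$ are therefore bounded uniformly in $w$.

By (15) and Proposition 1, the data $a,b,r,\eta$ of the pairs $(v,v)$ and $(w,w)$ differ by $O(\|v-w\|)$ in $L^2$. So do $f_v$ and $f_w$. Now (9) gives $\|p_{v,v}-p_{w,w}\|_{\mathcal V}\le C\|v-w\|$, and the claim follows from

$$J'(w)-J'(v)=f_v\,(p_{v,v}-p_{w,w})(L)+(f_v-f_w)\,p_{w,w}(L).\qquad\square$$

## 4. Comparison and Analysis

### 4.1. Exact Increment vs. Linearization

The adjoint problem printed in [1, Equation (5)] is (8) with $F(\varphi)=-2(\theta_w(0)-T_m)\varphi(0)$ and

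$$
a=k(\theta_w),\qquad b=0,\qquad r=4\sigma_1w\,T^3(L).\tag{16}
$$

For constant material parameters, $k'=0$ and $c=c_0$, so this is exactly (14).

For general materials, the argument of [1] takes the difference of two states to solve (7) with the coefficients (16) and $F(\varphi)=f_w\,\Delta w\,\varphi(L)$. Section 3 also covers that linear problem. The cancellation in Lemma 2 gives the identity of [1, Lemma 1], and Lemma 1(i) gives the estimate of [1, Lemma 2] with a different constant. The true difference of two states, however, solves (12).

**Table 1.** Ingredients of the two arguments for $J\in C^1(W)$.

| | Argument of [1] | Sections 3.1 and 3.2 |
|---|---|---|
| Equation for the difference of states | Linearized, with $k$ frozen | Exact |
| Quadratic remainder in the cost | Estimated separately | Absent |
| Energy estimates | Two, for the state and the adjoint | One |
| Robin term in the energy estimate | Used for absorption, with tuned parameters $\gamma_1,\gamma_2$ | Discarded by its sign |
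| Positive lower bounds on $w$ and $T(L)$ | Needed | Not needed |
| Continuity of $J'$ | Separate lemma | Same step as differentiability |

The one additional input is the bound on $\partial_y\theta_w$ in Proposition 1. In the proof of Theorem 1 it serves only to control $b$, the term omitted in [1]. It is not needed when $k$ is constant.

### 4.2. A Counterexample for the Printed Adjoint Problem

**Proposition 2.** *There are smooth data satisfying Assumptions 1 and 2, with $w\equiv1$, for which (13) fails if $p$ is replaced by the solution $\hat p$ of the printed adjoint problem.*

**Proof.** Take $L=1$, $I=(0,\frac14)$, $\sigma_1=1$, $w^*=2$ and $w\equiv1$. Let the specific heat be constant, with $\theta=T$ and $R(\theta)=\theta^4$, and let $k(\theta)=e^\theta$. Put

$$\theta(y,t)=\log\frac{2+y^2}{1-2t},\qquad\theta_0(y)=\log(2+y^2),\qquad u^4(t)=\theta(1,t)^4+\frac{2}{1-2t}.$$

Then $k(\theta)\theta_y=2y/(1-2t)$ and $\theta_t=2/(1-2t)$, so $\theta$ solves (1). The assumptions hold with $[m,M]=[\log2,2]$. Moreover, $f_w>0$, and $a=k(\theta)$ satisfies $a_y>0$ in $Q$.

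Choose $T_m$ so that $\eta=2(\theta(0)-T_m)$ is smooth, nonpositive, zero near $t_1$, and not identically zero. By (F1), the solution $p$ of (14) and the function $\hat p$ are smooth.

By (F2), $p\ge0$. The boundary conditions then give $p_y\le0$ at both ends, so $p_y\le0$ in $Q$ by (F3). Also $p_y\not\equiv0$, because $\eta\not\equiv0$.

The two adjoint problems have the same boundary and terminal conditions. Hence $d=p-\hat p$ satisfies the homogeneous ones, together with

$$-d_t-(ad_y)_y=-a_yp_y\ge0.$$

The right-hand side is not identically zero, so $d\not\equiv0$. By (F2), $p(1,t)>\hat p(1,t)$ on an interval of times. On that interval, $-f_w\hat p(L)$ differs from the gradient $J'(w)=-f_wp(L)$. □

## 5. Conclusions

For the one-dimensional furnace model under Assumptions 1 and 2, with $0\le w\le w^*$, the results are as follows.

1. The cost is continuously Fréchet differentiable in the $L^2$ norm, with gradient (13). The proof consists of the exact identity (11) and one linear energy estimate.
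2. The adjoint problem (14) agrees with the published one for constant material parameters. For temperature-dependent parameters, the published one can give a wrong gradient.
3. The gradient is Lipschitz continuous if, in addition, $k'$ and $R'$ are Lipschitz and the measurements are bounded.

The conjugate gradient algorithm of [1] and its convergence are not treated here.

## Appendix A. Proof of Proposition 1

**Proof.** The argument uses two classical devices: a fixed point, and comparison of a solution with its time translates.

*Existence.* Extend $k$ and $R$ continuously by constants outside $[m,M]$. For $\xi\in Y=L^2(I;C[0,L])$, let $z$ solve (7) with $a=k(\xi)$, $b=r=0$ and

$$F(\varphi)=\sigma_1w\left[u^4-R(\xi(L))\right]\varphi(L)-\int_0^Lk(\xi)\theta_0'\varphi_y\,dy.$$

By Lemma 1, the map $\xi\mapsto\theta_0+z$ is continuous on $Y$, and its range is bounded in $\mathcal V$. By (7), the range is also bounded in $X$. The embedding $X\subset Y$ is compact [13, Corollary 4], so Schauder's theorem gives a fixed point $\theta$, which satisfies (2).

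Test (2) with $(\theta-M)^+$ and with $-(m-\theta)^+$. By Assumption 2, these functions vanish at $t_0$ and the right-hand sides are nonpositive. Hence $m\le\theta\le M$.

*Gradient bound.* Let $\theta$ be any weak solution, extended by $\theta_0$ for $t<t_0$, and let $K'=k$. Put

$$E(y,t)=\int_0^y\big(\theta(x,t)-\theta_0(x)\big)\,dx,\qquad A_0=\|K(\theta_0)_y\|_\infty,\qquad A_1=\sigma_1w^*\big(R(M)-R(m)\big).$$

Testing (2) with $\varphi(y)=\int_y^L\chi\,dx$, for $\chi\in L^2(0,L)$, gives $E_t=K(\theta)_y$ in $Q$. Testing with $\varphi=1$ shows that $E(L,\cdot)$ is Lipschitz with constant $A_1$.

For $\tau>0$, the quotient $Z(y,t)=\big(E(y,t)-E(y,t-\tau)\big)/\tau$ therefore satisfies, in $L^2(Q)$,

$$Z_t-(\kappa Z_y)_y=\tau^{-1}\mathbf 1_{\{t<t_0+\tau\}}K(\theta_0)_y,\qquad \kappa=K[\theta(y,t),\theta(y,t-\tau)]\ge k_*.$$

It vanishes at $t=t_0$ and at $y=0$, and $|Z(L)|\le A_1$. For either sign, the function

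$$\psi=\big(\pm Z-A_1-A_0\min\{1,(t-t_0)/\tau\}\big)^+$$

thus vanishes at $t=t_0$, $y=0$ and $y=L$. Multiplying the equation by $\pm\psi$ and integrating in $y$ gives

$$\tfrac12\tfrac{d}{dt}|\psi|_2^2\le-\int_0^L\kappa\psi_y^2\,dy\le0.$$

Hence $\psi=0$, and $|Z|\le A_0+A_1$. As $\tau\to0$, we have $Z\to k(\theta)\theta_y$ in $L^2(Q)$. Therefore $|\theta_y|\le(A_0+A_1)/k_*$.

*Uniqueness.* For two weak solutions with the same $w$, the subtraction leading to (12) shows that their difference solves (7) with $F=0$. The coefficients satisfy (5) by the bound just proved. By Lemma 1, the difference is zero. □
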